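\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\Gap}{Gap}

\title{Which Averages of Infinite-Dimensional Prox Methods\\ Find Mixed Nash Equilibria?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hsieh, Liu and Cevher seek mixed Nash equilibria of Generative Adversarial Networks by running entropic Mirror Descent and Mirror-Prox over probability measures and returning the uniform average of the iterates. We determine which other averages could be returned. Suppose that payoffs lie in $[-1,1]$ and that iterate $t$ out of $T$ is weighted according to a distribution $P$ of $t/T$. Then the worst-case limiting duality gap is exactly twice the $L^1$ distance from $P$ to the cone of nonincreasing densities, and fixed polynomial games come arbitrarily close to it. Thus discarding the first one percent of the iterates can destroy convergence, and linear weights can leave a gap close to $1$. The average of the last half, an exponential moving average, and even the best iterate can have a gap close to the maximum value $2$. The proof shows that the prox methods can follow an arbitrary vector field in time $\log t$ inside a polynomial zero-sum game.
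\end{abstract}

\section{Introduction}
Training a Generative Adversarial Network (GAN) is a zero-sum game whose pure strategies are parameter vectors. Hsieh, Liu and Cevher \cite{HLC} proposed to look for a \emph{mixed} Nash Equilibrium (NE) of this game. For this purpose they carried entropic Mirror Descent (MD) and Mirror-Prox (MP) \cite{Nem} from the simplex to spaces of probability measures. Their guarantees concern the uniform average of all iterates.

This output gives untrained networks the same weight as trained ones, and one would like to improve on it. The heuristics in \cite[Section~4.2]{HLC} return a last iterate. Other common choices are to discard an initial segment \cite{RSS}, to use increasing weights \cite{GKG}, or to keep an exponential moving average \cite{Yaz}. We find exactly how far the guarantee extends in this direction. Our contributions are as follows.
\begin{enumerate}
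\item We compute the worst-case limiting duality gap for every weight profile. It is zero if and only if the profile has a nonincreasing density. The lower bound holds for \emph{polynomial} games that do not depend on the horizon, and at all large horizons.
\item We give polynomial games in which \emph{every} iterate is almost maximally exploitable, simultaneously for all step-size sequences below a given bound.
\item We settle the role of the hypothesis of \cite{HLC} that an NE lies at finite relative entropy from the initialization. With analytic payoffs, or with an NE of full support, it makes averaging unnecessary for MP. With $C^\infty$ payoffs alone, all our lower bounds persist.
\item As the main tool, we show that one extra coordinate lets the prox methods follow any prescribed continuous vector field inside a zero-sum game.
\end{enumerate}

\textbf{Related Work:} In a finite game, Optimistic Multiplicative Weights (OMWU), the single-call variant of entropic MP, converges in the last iterate when its step is small. This was proved for games with a unique NE in \cite{DP,Wei} and without uniqueness in \cite{Ora}. Hence all the output rules above succeed for it in every fixed finite game. The convergence can be slow: see \cite{Cai24} for the last iterate, \cite{Cai25} for a random iterate, and \cite{Laz,Dim} for the best iterate. Those results concern rates that are uniform over families of games, whereas ours rule out convergence in a single game. We borrow from Cai et al.\ \cite{Cai24} the idea that an entropic learner is slow to use an action with a bad cumulative record. Increasing weights are known to be safe for prox methods when the Bregman divergence is bounded \cite{GKG}, which it is not here.

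For probability measures, guarantees for uniform averages appear in \cite{HLC,LMS,Bay}. The last-iterate rates of \cite{Bay} require strong monotonicity, which unregularized zero-sum games lack. Our upper bound uses the standard prox inequalities and the device of smoothing a singular comparator, as in \cite{Chi}. The closest precedent for our simulation step is the theorem of Andrade, Frongillo and Piliouras \cite{AFP} that replicator dynamics in \emph{general-sum} matrix games approximate arbitrary flows. Our embedding is different: it produces zero-sum games and tolerates the prediction step of MP.

\vspace{2mm}
\textbf{Notation:} A \emph{game} is a continuous function $K:\Wc\times\Theta\to[-1,1]$, where $\Wc$ and $\Theta$ are boxes in Euclidean spaces. The first player maximizes. We write $\ip{\mu}{h}=\int h\,\dd\mu$, $K\nu(w)=\int K(w,\theta)\,\dd\nu(\theta)$ and $K^\dag\mu(\theta)=\int K(w,\theta)\,\dd\mu(w)$. Relative entropy is $D(\cdot,\cdot)$, and $\TV{\mu}=\sup_{|h|\le1}\ip{\mu}{h}$, which is the $L^1$ norm for densities. A game is \emph{symmetric} if $\Wc=\Theta=\Zc$ and $K(w,w')=-K(w',w)$.

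\section{Problem Formulation}
Section~\ref{sec:prox} recalls the algorithms, and Section~\ref{sec:rules} defines the outputs that we compare.

\subsection{Preliminary: Prox Methods over Probability Measures}\label{sec:prox}
All algorithms start from the uniform distributions. With step sizes $\eta_t>0$, the maximizing player updates as follows:
\begin{align*}
\text{MD:}\quad&\dd\mu_{t+1}\propto e^{\eta_tK\nu_t}\dd\mu_t,\\
\text{MP:}\quad&\dd\mu_t\propto e^{\eta_tK\tilde\nu_t}\dd\tilde\mu_t,\qquad \dd\tilde\mu_{t+1}\propto e^{\eta_tK\nu_t}\dd\tilde\mu_t .
\end{align*}
The minimizing player does the same with $-K^\dag$ in place of $K$. For constant steps these are Algorithms~1 and~2 of \cite{HLC}. OMWU is obtained from MP by replacing the prediction $K\tilde\nu_t$ with $K\nu_{t-1}$, or with $0$ when $t=1$.

We measure error by the duality gap
\[
\Gap(\mu,\nu)=\max_wK\nu(w)-\min_\theta K^\dag\mu(\theta)\in[0,2],
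\]
which vanishes exactly at the mixed NE. In a symmetric game all three algorithms have $\mu_t=\nu_t$, and $\Gap(\mu,\mu)=2\max_wK\mu(w)$.\footnote{The error in \cite{HLC} is the distance of $\ip{\mu}{K\nu}$ from the value of the game. In a symmetric game it vanishes at every pair $(\mu,\mu)$, so it cannot certify an equilibrium.}

\subsection{Output Rules and Their Profiles}\label{sec:rules}
An \emph{output rule} assigns to each horizon $T$ a probability vector $a_T$ on $\{1,\dots,T\}$ and returns
\[
\mu^a_T=\sum_{t=1}^Ta_T(t)\mu_t,\qquad \nu^a_T=\sum_{t=1}^Ta_T(t)\nu_t .
\]
Let $P$ be a probability measure on $(0,1]$. The rule has \emph{profile} $P$ if the law of $t/T$ under $a_T$ converges weakly to $P$. The \emph{canonical} rule with this profile is $a_T(t)=P\big((\frac{t-1}{T},\frac tT]\big)$. The output of \cite{HLC} has the uniform profile. The last iterate, windows of length $o(T)$, and exponential moving averages with a fixed decay factor all have profile $\delta_1$. Our question is:
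\begin{quote}
\emph{For which profiles does the output approach equilibrium in every game, and how large can the gap remain for the others?}
\end{quote}

\emph{Remark.} Every game has the GAN form $K(w,\theta)=\E_{\mathbb P_{\rm real}}f_w-\E_{\mathbb P_\theta}f_w$ used in \cite{HLC}. Take $\mathbb P_{\rm real}=\delta_0$, $\mathbb P_\theta=\delta_{(1,\theta)}$ and $f_w(x_0,x)=-x_0K(w,x)$.

\section{The Exact Cost of Reweighting}
This section states the answer. It depends on one number attached to the profile.

\subsection{Preparation: The Distance to Nonincreasing Weights}
Define
\[
\Delta(P)=\inf\big\{\TV{P-\varphi(u)\,\dd u}\ :\ \varphi\ge0\text{ is nonincreasing and integrable on }(0,1]\big\}.
\]
Then $0\le\Delta(P)\le1$, and $\Delta(P)=0$ exactly when $P$ has a nonincreasing density. Call $G:[0,\infty)\to[-1,1]$ \emph{admissible} if it is continuous, has compact support in $(0,\infty)$, and satisfies
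\begin{equation}\label{eq:adm}
\int_0^UG(u)\,\dd u\le0\qquad\text{for all }U>0 .
\end{equation}

\begin{lemma}\label{lem:dual}
$\Delta(P)=\sup\{\int G\,\dd P: G\text{ admissible}\}$. If $P$ has a nondecreasing density, then $\Delta(P)=1-2P\big((0,\frac12]\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. One should think of $G(t/T)$ as the payoff of one fixed pure strategy against the $t$-th iterate of a symmetric game. Condition \eqref{eq:adm} then says that the learner has no regret towards this strategy at any time.

\subsection{Worst-Case Duality Gaps}
\begin{theorem}[Limiting Gaps]\label{thm:main}
Let $P$ be a probability measure on $(0,1]$, and let $\delta,\bar\eta>0$. In items 1 and 2, the run with horizon $T$ uses a constant step $\eta(T)$ with $T\eta(T)\to\infty$.
\begin{enumerate}
\item Consider MP with $\eta(T)\le1$, or MD with $\eta(T)\to0$. In every game, the canonical rule with profile $P$ satisfies
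\[
\limsup_{T\to\infty}\Gap(\mu_T^a,\nu_T^a)\le2\Delta(P).
\]
\item There is a symmetric game with polynomial payoff in which, for MD, MP and OMWU with any $\eta(T)\le\bar\eta$, every rule with profile $P$ satisfies
\[
\liminf_{T\to\infty}\Gap(\mu_T^a,\nu_T^a)\ge2\Delta(P)-\delta .
\]
\item There is a symmetric game with polynomial payoff in which, for MD, MP and OMWU with any steps $\eta_t\in(0,\bar\eta]$,
\[
\Gap(\mu_t,\nu_t)\ge2-\delta\qquad\text{for all }t\ge1 .
\]
\end{enumerate}
\end{theorem}

Item 1 is proved in Appendix~\ref{app:upper}, and items 2 and 3 in Appendices~\ref{app:clock} and~\ref{app:lower}. Table~\ref{tab} lists the resulting values. Each rule in it either is within $o(1)$ of a canonical rule in $\ell^1$ or has the value $2$, for which no upper bound is needed.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\hline
\textbf{Output rule}&\textbf{Supremum of the limiting gap}\\\hline
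Uniform average, or weights $t^{-b}$ with $0<b<1$&$0$\\
Average after discarding the first $bT$ iterates, $0<b\le\frac12$&$2b/(1-b)$\\
Weights $t$&$1$\\
Weights $t^k$, $k>0$&$2-2^{1-k}$\\
Average of the last half, or of any shorter final window&$2$\\
Exponential moving average, last iterate, best iterate&$2$\\\hline
\end{tabular}
\caption{The supremum is the same over all games and over symmetric polynomial games.}\label{tab}
\end{table}

\subsection{Games with a Finite Initial Distance}
The rates of \cite{HLC} are expressed through the initial distance $D_0$: the relative entropy of an NE with respect to the initial distributions, summed over the two players. The next theorem shows what its finiteness implies for our question.

\begin{theorem}[Finite Initial Distance]\label{thm:finite}\
\begin{enumerate}
\item Suppose that an NE has $D_0<\infty$. Suppose also that both of its components have full support, or that $K$ is real analytic near $\Wc\times\Theta$. Then MP with a constant step $\eta<1$ has $\Gap(\mu_t,\nu_t)\to0$. By convexity of the gap, every rule with a profile then succeeds.
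\item Items 2 and 3 of Theorem~\ref{thm:main} remain true if ``polynomial payoff'' is replaced with ``$C^\infty$ payoff and an NE with $D_0<\infty$''.
\end{enumerate}
\end{theorem}

The two items are proved in Appendices~\ref{app:upper} and~\ref{app:finite}. The first covers equilibria of finite $D_0$ in the class of positive densities used in \cite[Appendix~A.1]{HLC}.

\section{From Admissible Functions to Games}
All lower bounds follow from one fact: a fixed pure strategy can earn any admissible payoff curve against the iterates. We state it for a class of sequences that contains all three algorithms.

\subsection{Realizing a Payoff Curve}
Let $K$ be antisymmetric. A finite or infinite sequence $(\mu_t)$ of probability measures is a \emph{$(\Lambda,\zeta)$-run} of $K$ if
\begin{equation}\label{eq:run}
\dd\mu_t\propto\exp\Big(\sum_{s<t}\eta_sK\mu_s+K\sigma_t+e_t\Big)\dd w
\end{equation}
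for steps $0<\eta_t\le\Lambda$, measures $0\le\sigma_t\le\Lambda\mu_t$, and functions $|e_t|\le\zeta$. We write $S_t=\sum_{s<t}\eta_s$.

MD, MP and OMWU have this form with $e_t=0$ and with $\sigma_t$ equal to $0$, $\eta_t\tilde\mu_t$ and $\eta_t\mu_{t-1}$, respectively. If $|K|\le1$ and $\eta_t\le\bar\eta$, the exponents defining $\tilde\mu_t$ and $\mu_{t-1}$ differ from that of $\mu_t$ by at most $3\bar\eta$. So all three algorithms produce $(\Lambda,0)$-runs with $\Lambda=\max(1,\bar\eta e^{6\bar\eta})$.

\begin{theorem}[Realization]\label{thm:real}
Let $G$ be admissible, $\gamma\in(0,1)$ and $\Lambda\ge1$. There are a symmetric polynomial game $K$ and constants $\zeta,S_*,C_*>0$ such that every $(\Lambda,\zeta)$-run has the following properties.
\begin{enumerate}
\item For every index $T$ there is a pure strategy $w_T$ with $K\mu_T(w_T)\ge G(1)-\gamma$. If $S_T\ge S_*$, the same strategy satisfies
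\[
K\mu_t(w_T)\ge G(S_t/S_T)-\gamma\qquad\text{whenever }\gamma S_T\le S_t\le S_T .
\]
\item $\iint K^2\,\dd\mu_t\,\dd\mu_t\le C_*(1+S_t)^{-2}$ for all $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Item 2 and the tolerance $\zeta$ are needed only for Theorem~\ref{thm:finite}.

\subsection{Outline of the Construction}
\textbf{Step 1: Hiding a General-Sum Game.} Let $A(z,z')$ be any payoff, not necessarily zero-sum. Give each player an extra coordinate $r\in[0,1]$ and consider
\[
K\big((z,r),(z',r')\big)=r'\big(1+\epsilon A(z,z')\big)-r\big(1+\epsilon A(z',z)\big).
\]
Both players want $r=0$. In a finite game, a dominated action dies out exponentially fast. Here $r$ has mean about $1/S_t$, so its cumulative effect diverges. The coordinate $z$ therefore evolves like replicator dynamics for $A$ in the time $\epsilon\log S_t$. A suitable $A$ produces any desired vector field (Lemmas~\ref{lem:dense} and~\ref{lem:sim}).

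\textbf{Step 2: Building a Clock.} We choose a field with an attracting circle and use many copies of $(z,r)$. The empirical mean of the copies is concentrated and rotates at a known speed. A single sample from $\mu_t$ thus carries an accurate phase, which advances like $\epsilon\log S_t$ (Lemma~\ref{lem:clock}).

\textbf{Step 3: Adding Strategies That Read the Clock.} We add a set of strategies of very small volume. Each names a phase and is paid according to $G$ and the opponent's clock. By \eqref{eq:adm} and a small fee, their cumulative advantage stays bounded. The learner therefore almost never plays them, and the clock is undisturbed. They still count in the duality gap.

\emph{Remark.} In these games, with a fixed step, the uniform averages themselves have no weak limit, although for MP with $\eta\le1$ their gap tends to zero. Their means follow the clock around the circle forever; see the end of Appendix~\ref{app:clock}.

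\section{Conclusions}
The convergence guarantee for uniform averages extends to nonincreasing profiles and to no others, and $2\Delta(P)$ is the exact worst-case price of a departure. Our hard games have many equilibria, and the construction uses a dimension and a degree that grow as $\delta\to0$. We do not know whether a polynomial game with a unique NE can keep all iterates away from equilibrium. Our results concern mixtures of the exact iterates; they do not analyze the sampling routines or the parameter averaging of \cite[Section~4]{HLC}.

\appendix
\section{Duality and the Positive Results}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:dual}}
Let $G$ be measurable with $|G|\le1$, and suppose that \eqref{eq:adm} holds for $U\le1$. The superlevel sets of a nonincreasing $\varphi\ge0$ are initial intervals, so $\int_0^1G\varphi\le0$. Hence $\int G\,\dd P\le\Delta(P)$. If $P$ has a nondecreasing density, take $G(u)=\operatorname{sign}(u-\frac12)$ and let $\varphi$ be the constant value of the density at $\frac12$. Then $\int G\,\dd P$ and $\TV{P-\varphi\,\dd u}$ both equal $1-2P((0,\frac12])$. This proves the second claim.

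It remains to find, for $0\le d<\Delta(P)$, an admissible $G$ with $\int G\,\dd P>d$. Let $\mathcal C$ be the cone of measures $\int\mathrm{Unif}[0,U]\,\dd\sigma(U)$, where $\sigma$ is a finite nonnegative measure on $[0,2]$ and $\mathrm{Unif}[0,0]=\delta_0$. The map defining $\mathcal C$ is weak$^*$ continuous and preserves mass, so $\mathcal C$ is weak$^*$ closed. Its members have nonincreasing densities on $(0,1]$. Hence $\mathcal C$ misses the weak$^*$ compact ball of radius $d$ around $P$. Separating the two sets gives $G_0\in C[0,2]$ with $\|G_0\|_\infty=1$, $\int G_0\,\dd P>d$, and $\int_0^UG_0\le0$ for all $U\le2$.

We now make the support compact. For small $\beta>0$, let $\ell$ equal $-1$ on $[0,\beta]\cup[\frac32,2]$, equal $1$ on $[2\beta,1]$, and be linear in between. Let $\chi$ be a continuous cutoff with values in $[0,1]$, compactly supported in $(0,2)$ and equal to $1$ on $[\beta^2,\frac32]$. Put
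\[
G=\chi\cdot\min\{(1-\beta)G_0-\beta,\ \ell\}.
\]
Then $|G|\le1$, and $G\le0$ outside $[\beta,\frac32]$. For $U\in[\beta,\frac32]$ we have $\int_0^UG\le\beta^2-\beta U\le0$. So $G$ is admissible. As $\beta\to0$ it tends to $G_0$ pointwise on $(0,1]$, and dominated convergence finishes the proof.\qed

\subsection{The Prox Inequalities}
Let $\mu,\nu$ have finite relative entropy with respect to the uniform distributions. Put $E_t=D(\mu,\tilde\mu_t)+D(\nu,\tilde\nu_t)$, where $(\tilde\mu_t,\tilde\nu_t)=(\mu_t,\nu_t)$ for MD. For a constant step $\eta$,
\begin{equation}\label{eq:prox}
\eta\big(\ip{\mu}{K\nu_t}-\ip{\mu_t}{K\nu}\big)\le E_t-E_{t+1}+
\begin{cases}\eta^2&\text{(MD)},\\
-\frac{1-\eta^2}{2}\big(\TV{\mu_t-\tilde\mu_t}^2+\TV{\nu_t-\tilde\nu_t}^2\big)&\text{(MP)}.\end{cases}
\end{equation}
These are standard \cite{Nem,HLC}; we recall the argument to fix the constants. For MD, Hoeffding's lemma gives $\eta\ip{\mu-\mu_t}{K\nu_t}\le D(\mu,\mu_t)-D(\mu,\mu_{t+1})+\eta^2/2$. For MP, the update formulas give
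\begin{align*}
\eta\ip{\mu-\mu_t}{K\nu_t}={}&D(\mu,\tilde\mu_t)-D(\mu,\tilde\mu_{t+1})-D(\tilde\mu_{t+1},\mu_t)-D(\mu_t,\tilde\mu_t)\\
&+\eta\ip{\tilde\mu_{t+1}-\mu_t}{K(\nu_t-\tilde\nu_t)}.
\end{align*}
The last term is at most $\frac12\TV{\tilde\mu_{t+1}-\mu_t}^2+\frac{\eta^2}2\TV{\nu_t-\tilde\nu_t}^2$, and Pinsker's inequality reads $D(\mu,\mu')\ge\frac12\TV{\mu-\mu'}^2$. Adding the same estimates for the other player yields \eqref{eq:prox}.

\subsection{Proof of Theorem~\ref{thm:main}, Item 1}
Fix $\beta>0$. Partition $\Wc$ and $\Theta$ into finitely many boxes so that $K$ oscillates by at most $\beta/2$ on each product of two of them. Given $(w,\theta)$, let $\mu,\nu$ be uniform on the boxes containing $w,\theta$. Then $E_1\le C_\beta$, independently of $(w,\theta)$. Put
\[
\Phi(u)=K\nu_{\lceil uT\rceil}(w)-K^\dag\mu_{\lceil uT\rceil}(\theta)\in[-2,2].
\]
Summing \eqref{eq:prox} gives $\int_0^U\Phi\le\beta+C_\beta/(\eta T)$ for MP, with an additional $\eta$ for MD. This holds when $UT$ is an integer, and hence for all $U\in[0,1]$ by linear interpolation. For bounded nonincreasing $\varphi\ge0$, integrating over its superlevel sets gives
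\[
K\nu^a_T(w)-K^\dag\mu^a_T(\theta)=\int\Phi\,\dd P\le2\TV{P-\varphi\,\dd u}+\|\varphi\|_\infty\big(\beta+o(1)\big),
\]
uniformly in $(w,\theta)$. Let $T\to\infty$ and then $\beta\to0$. By truncation, bounded $\varphi$ suffice in the definition of $\Delta(P)$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}, Item 1}
Apply \eqref{eq:prox} to the NE $(\mu^*,\nu^*)$. The left side is nonnegative, so $E_t\le D_0$, $\TV{\mu_t-\tilde\mu_t}\to0$ and $\TV{\nu_t-\tilde\nu_t}\to0$. Take any subsequence along which $(\tilde\mu_t,\tilde\nu_t)$ converges weakly to some $(\mu,\nu)$. Then $(\mu_t,\nu_t)$ has the same limit, and $K\tilde\nu_t\to K\nu$ uniformly. The update for $\mu_t$ gives $\dd\mu\propto e^{\eta K\nu}\dd\mu$ in the limit, so $K\nu$ is constant $\mu$-almost everywhere.

By lower semicontinuity $D(\mu^*,\mu)\le D_0$, so $K\nu$ is also constant $\mu^*$-almost everywhere. If $\mu^*$ has full support, $K\nu$ is constant by continuity. If $K$ is analytic, then $K\nu$ is analytic and is constant on a set of positive volume, because $\mu^*$ has a density. So it is again constant. Likewise $K^\dag\mu$ is constant. Both constants equal $\ip{\mu}{K\nu}$, and therefore $\Gap(\mu,\nu)=0$. Since the gap is weakly continuous and the strategy spaces are weakly compact, the claim follows.\qed

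\section{Simulating a Vector Field}\label{app:clock}

\subsection{The Hidden Dynamics}
For $\xi\in\R^n$, let $\rho_\xi$ be the distribution on $[-1,1]^n$ with density proportional to $e^{\xi\cdot z}$, and let $M(\xi)$ be its mean. The coordinates of $M$ are $\coth\xi_j-1/\xi_j$. Thus $M$ is a $1$-Lipschitz diffeomorphism from $\R^n$ onto $(-1,1)^n$ with $M(0)=0$. For a polynomial map $F:\R^n\to\R^n$, write $f(\xi)=\E_{\rho_\xi}F$.

\begin{lemma}\label{lem:dense}
For every compact $\Ac\subset\R^n$, the maps $f$ of this form are dense in $C(\Ac;\R^n)$.
\end{lemma}
\begin{proof}
It suffices to treat one coordinate. Suppose that a signed measure $\sigma$ on $\Ac$ annihilates $\xi\mapsto\E_{\rho_\xi}F$ for all scalar polynomials $F$. Let $\sigma'$ be $\sigma$ divided by the normalizing constant of $\rho_\xi$. Then $z\mapsto\int e^{\xi\cdot z}\dd\sigma'(\xi)$ is orthogonal to all polynomials on the cube, so it vanishes there. Differentiating at $0$ shows that all moments of $\sigma'$ vanish. Hence $\sigma=0$, and the Hahn--Banach theorem applies.
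\end{proof}

For $y=(z_k,r_k)_{k=1}^N\in([-1,1]^n\times[0,1])^N$, let $m(y)=\frac1N\sum_kz_k$ and define
\[
H_N(y,y')=\sum_{k=1}^Nr_k'\big(1+\epsilon\,m(y)\cdot F(z_k')\big),\qquad K_N(y,y')=H_N(y,y')-H_N(y',y).
\]
We always take $\epsilon$ so small that $\epsilon|x\cdot F(z)|\le\frac12$ for $x,z$ in the cube. Then $|K_N|\le2N$.

A \emph{fine run} is a finite or infinite sequence of the form \eqref{eq:run} for $K_N$, with $\sigma_t=0$, errors $|e_t|\le\epsilon^2$, and steps $0<\alpha_t\le\epsilon^2$. For a fine run put
\[
\tau_t=\sum_{s<t}\alpha_s,\qquad x_t=\E_{\mu_t}m,\qquad \bar x_t=\frac1{\tau_t}\sum_{s<t}\alpha_sx_s\quad(\bar x_1=0).
\]
Finally let $Z(a)=\int_0^1e^{-ar}\dd r$, and let $J(a)=-Z'(a)/Z(a)$ be the mean of the density $e^{-ar}/Z(a)$.

\begin{lemma}\label{lem:sim}
Fix $n$ and $F$, and let $\epsilon$ be sufficiently small. For every $N$ and every fine run there are vectors $\xi_1=0,\xi_2,\dots$ with the following properties. Here $h_t=\epsilon\alpha_tJ(\tau_t)\le\epsilon^3$, and the implied constants depend only on $n$ and $F$.
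\begin{enumerate}
\item $\xi_{t+1}=\xi_t+h_t\big(f(\xi_t)+O(\epsilon)\big)$.
\item $x_t=M(\xi_t)+O(\epsilon)$ and $\bar x_t=M(\xi_t)+O(\epsilon)$.
\item Let $R(\xi)=-\operatorname{Cov}_{\rho_\xi}\big(z,\,M(\xi)\cdot F(z)\big)$. If $s\le t$ and $\tau_s\ge4\log(1/\epsilon)$, then
\[
x_s=M(\xi_s)+\epsilon R(\xi_s)+O(\epsilon^2),\qquad \sum_{j=s}^{t-1}h_j=\epsilon\log\frac{\tau_t}{\tau_s}+O(\epsilon^3).
\]
\item $\E_{\mu_t}|m-x_t|^2\le2n/N$, and $\E_{\mu_t}r_k^2=O\big((1+\tau_t)^{-2}\big)$ for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
\xi_t=\epsilon\sum_{s<t}\frac{\alpha_s}{N}\sum_{k=1}^N\E_{\mu_s}[r_kF(z_k)],\qquad b_t(z)=1+\epsilon\,\bar x_t\cdot F(z).
\]
Up to an additive constant, $\sum_{s<t}\alpha_sK_N\mu_s(y)=\sum_k\big(\xi_t\cdot z_k-\tau_tb_t(z_k)r_k\big)$. Let $\hat\rho_t$ be the law of one pair $(z,r)$ with density proportional to $\exp(\xi_t\cdot z-\tau_tb_t(z)r)$. Then
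\begin{equation}\label{eq:ratio}
e^{-2\epsilon^2}\le\dd\mu_t/\dd\hat\rho_t^{\otimes N}\le e^{2\epsilon^2}.
\end{equation}
Under $\hat\rho_t$, the law of $z$ is proportional to $Z(\tau_tb_t(z))\,\dd\rho_{\xi_t}(z)$, and $\E[r\mid z]=J(\tau_tb_t(z))$.

The functions $Z$ and $J$ are decreasing. The functions $aZ(a)=1-e^{-a}$ and $aJ(a)=1-a/(e^a-1)$ are increasing and at most $1$. Hence $Z(ab)/Z(a)$ and $J(ab)/J(a)$ lie between $1$ and $1/b$, for all $a\ge0$ and $b>0$. Since $b_t=1+O(\epsilon)$, this and \eqref{eq:ratio} give, uniformly in $t$,
\[
\E_{\mu_t}[r_kF(z_k)]=J(\tau_t)\big(f(\xi_t)+O(\epsilon)\big),\qquad x_t=M(\xi_t)+O(\epsilon).
\]
This proves item 1 and the first half of item 2. For the second half, note that $J(\tau_j)\tau_{j+1}\le2$. For $t\ge2$ and a constant $C$ depending only on $n$ and $F$,
\[
\frac1{\tau_t}\sum_{s<t}\alpha_s|\xi_t-\xi_s|\le\frac C{\tau_t}\sum_{s<t}\alpha_s\sum_{j=s}^{t-1}h_j=\frac C{\tau_t}\sum_{j<t}h_j\tau_{j+1}\le2C\epsilon .
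\]
As $M$ is Lipschitz, $\bar x_t=M(\xi_t)+O(\epsilon)$.

Now let $\tau_s\ge4\log(1/\epsilon)$. Then $e^{-\tau_sb_s}\le\epsilon^2$, and item 2 gives
\[
\tau_sZ(\tau_sb_s(z))=\frac1{b_s(z)}+O(\epsilon^2)=1-\epsilon M(\xi_s)\cdot F(z)+O(\epsilon^2).
\]
Together with \eqref{eq:ratio}, this gives the expansion of $x_s$. By monotonicity of $J$, the sum $\sum_{j=s}^{t-1}\alpha_jJ(\tau_j)$ is within $\epsilon^2J(0)$ of
\[
\int_{\tau_s}^{\tau_t}J=\log\frac{Z(\tau_s)}{Z(\tau_t)}=\log\frac{\tau_t}{\tau_s}+O(\epsilon^4).
\]
This proves item 3.

By \eqref{eq:ratio}, $\E_{\mu_t}|m-x_t|^2\le\E_{\mu_t}|m-\E_{\hat\rho_t}z|^2\le e^{2\epsilon^2}n/N$. Under $\hat\rho_t$, the variable $r\le1$ is stochastically dominated by an exponential variable of rate $\tau_t/2$. These two facts give item 4.
\end{proof}

\subsection{The Clock}
From now on $n=2$, and we identify $\R^2$ with $\mathbb C$.

\begin{lemma}\label{lem:clock}
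For every $\omega\in(0,\frac12)$ there are $F$, $\epsilon\in(0,\omega]$ and $\tau_*\ge1/\omega$ such that Lemma~\ref{lem:sim} applies and the following holds for every $N$ and every fine run. For all $t$ we have $|1+4x_t|\ge\frac12$, and one can choose arguments $\psi_t\in\R$ of $1+4x_t$ so that
\begin{equation}\label{eq:clock}
\Big|\psi_s-\psi_t-\epsilon\log\frac{\tau_s}{\tau_t}\Big|\le\omega\epsilon\qquad\text{whenever }\tau_t\ge\tau_*\text{ and }\omega\tau_t\le\tau_s\le\tau_t .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y=1+4M$ and $\Ac=\{\xi:e^{-1/2}\le|Y(\xi)|\le e^{1/2}\}$. On $\Ac$ we have $|M|\le(1+e^{1/2})/4<1$, so $\Ac$ is compact. The Jacobian $Y'(\xi)$ is invertible. By Lemma~\ref{lem:dense} we can therefore choose $F$ so that
\[
\Big|\frac{Y'(\xi)f(\xi)}{Y(\xi)}-\big(i-\log|Y(\xi)|\big)\Big|\le\frac{\omega^2}2\qquad\text{on }\Ac .
\]
Below, implied constants depend only on $\omega$ and $F$, and $\epsilon$ is small in terms of them. Put $\ell_t=\log|Y(\xi_t)|$, so that $\ell_1=0$. If $\xi_t\in\Ac$, then Lemma~\ref{lem:sim}.1 and Taylor's formula give, with the principal logarithm,
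\begin{equation}\label{eq:logY}
\log\frac{Y(\xi_{t+1})}{Y(\xi_t)}=h_t(i-\ell_t+d_t),\qquad|d_t|\le\frac{\omega^2}2+O(\epsilon)\le\omega^2 .
\end{equation}
The real part reads $\ell_{t+1}=(1-h_t)\ell_t+h_t\operatorname{Re}d_t$. By induction, $|\ell_t|\le\omega^2\le\frac14$ and $\xi_t\in\Ac$ for all $t$. Lemma~\ref{lem:sim}.2 then gives $|1+4x_t|\ge\frac12$.

Summing the imaginary parts of \eqref{eq:logY} defines arguments $\psi^0_t$ of $Y(\xi_t)$ with
\begin{equation}\label{eq:phase}
\Big|\psi_t^0-\psi_s^0-\sum_{j=s}^{t-1}h_j\Big|\le\omega^2\sum_{j=s}^{t-1}h_j .
\end{equation}
Put $\psi_t=\psi_t^0+\operatorname{Im}\log\big((1+4x_t)/Y(\xi_t)\big)$ and $\tau_*=4\log(1/\epsilon)/\omega$. Let $s,t$ be as in \eqref{eq:clock}. Lemma~\ref{lem:sim}.3 gives
\[
\psi_j=\psi_j^0+4\epsilon\operatorname{Im}\frac{R(\xi_j)}{Y(\xi_j)}+O(\epsilon^2)\qquad(j=s,t).
\]
Items 1 and 3 of that lemma also give $|\xi_t-\xi_s|=O(\epsilon)$. Since $R/Y$ is Lipschitz on $\Ac$, we obtain $\psi_t-\psi_s=\psi_t^0-\psi_s^0+O(\epsilon^2)$. By \eqref{eq:phase} and Lemma~\ref{lem:sim}.3, the left side of \eqref{eq:clock} is at most $\epsilon\omega^2\log(1/\omega)+O(\epsilon^2)$. This is at most $\omega\epsilon$, because $\omega\log(1/\omega)\le1/e$.
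\end{proof}

If $\tau_t\to\infty$, then $\psi_t^0\to\infty$ in small increments. Since $1+4\bar x_t=Y(\xi_t)+O(\epsilon)$ and $|Y(\xi_t)|\ge e^{-1/4}$, the averages $\bar x_t$ do not converge.

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:real}}
It suffices to prove the theorem with $18\gamma$ in place of $\gamma$, for $\gamma<1/18$. We will use that every run satisfies
\begin{equation}\label{eq:sum}
\sum_t\frac{\eta_t}{(1+S_t)^2}\le(1+\Lambda)\sum_t\frac{\eta_t}{(1+S_t)(1+S_{t+1})}\le1+\Lambda .
\end{equation}

\textbf{Step 1: A Polynomial That Reads the Clock.} Choose $\omega\in(0,\gamma]$ so that $G$ is supported in $[\omega,1/\omega]$ and $|G(e^b)-G(e^{b'})|\le\gamma$ whenever $|b-b'|\le2\omega$. Take $F,\epsilon,\tau_*$ from Lemma~\ref{lem:clock}, and define the $2\pi$-periodic function
\[
\Gamma(a)=\sum_{j\in\mathbb Z}G\big(e^{(a+2\pi j)/\epsilon}\big).
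\]
The $j$-th term vanishes unless $|a+2\pi j|\le\epsilon\log(1/\omega)<1$. Hence $|\Gamma|\le1$ and $\Gamma(a)=G(e^{a/\epsilon})$ for $|a|\le\pi$. Moreover,
\begin{equation}\label{eq:Gamma}
|\Gamma(a)-\Gamma(a')|\le\gamma\ \text{ if }|a-a'|\le2\omega\epsilon,\qquad\int_0^1\Gamma(a+\epsilon\log u)\,\dd u\le0\ \text{ for all }a .
\end{equation}
The second inequality follows by applying \eqref{eq:adm} to each term.

The function $\min(1,2|1+4x|)\,\Gamma(\arg(1+4x)-\vartheta)$ is continuous in $(\vartheta,x)\in[0,2\pi]\times[-1,1]^2$. Let $g(\vartheta,x)$ be a polynomial within $\gamma$ of it, with $|g|\le1$ on this box. Choose $N$ so that $2\operatorname{Lip}(g)/\sqrt N\le\gamma$. By Lemmas~\ref{lem:sim}.4 and~\ref{lem:clock}, every fine run satisfies
\begin{equation}\label{eq:read}
\big|\E_{\mu_t}g(\vartheta,m)-\Gamma(\psi_t-\vartheta)\big|\le2\gamma\qquad\text{for all }t\text{ and }\vartheta .
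\end{equation}
We claim that every fine run $\mu_1,\dots,\mu_t$ also satisfies
\begin{equation}\label{eq:noregret}
\sum_{s\le t}\alpha_s\E_{\mu_s}g(\vartheta,m)\le5\gamma\tau_{t+1}+\tau_*+3\qquad\text{for all }\vartheta .
\end{equation}
This is trivial if $\tau_t<\tau_*$. Otherwise, for $s<t$ and $\tau\in(\tau_s,\tau_{s+1}]$, compare $\Gamma(\psi_s-\vartheta)$ with $\Gamma(\psi_t-\vartheta+\epsilon\log(\tau/\tau_t))$. If $\tau_s\ge\omega\tau_t$, then $\tau_s\ge1$ and $\log(\tau/\tau_s)\le\epsilon^2\le\omega$. So the two values differ by at most $\gamma$, by \eqref{eq:clock} and \eqref{eq:Gamma}. The remaining intervals have total length at most $\gamma\tau_t+1$, and on them the values differ by at most $2$. Integrating over $\tau\in(0,\tau_t]$ and using \eqref{eq:Gamma} gives
\[
\sum_{s<t}\alpha_s\Gamma(\psi_s-\vartheta)\le3\gamma\tau_t+2 .
\]
Adding the term $s=t$ and using \eqref{eq:read} proves \eqref{eq:noregret}.

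\textbf{Step 2: The Game.} Put $\zeta=\epsilon^2/3$ and $\lambda=\epsilon^2/(6N\Lambda)$. A pure strategy is $w=(y,\vartheta,q)$, with $y$ as in Appendix~\ref{app:clock}, $\vartheta\in[0,2\pi]$ and $q\in[0,1]$. For an integer $p\ge3$ to be chosen, let
\begin{align*}
H(w,w')&=\lambda H_N(y,y')+q^p(1-q'^p)\,g(\vartheta,m(y'))-6\gamma q,\\
K(w,w')&=H(w,w')-H(w',w).
\end{align*}
Since $q^p(1-q'^p)+q'^p(1-q^p)\le1$ and $2\lambda N\le\gamma$, we have $|K|\le1+7\gamma\le2$. We normalize $K$ at the end. For any nonnegative measure $\sigma$,
\begin{equation}\label{eq:split}
K\sigma(w)=\lambda K_N\sigma(y)+q^p\!\int g(\vartheta,m)\,\dd\sigma-6\gamma\!\int(q-q')\,\dd\sigma(w')+\mathrm{err}(w),\qquad|\mathrm{err}|\le\int q'^p\,\dd\sigma ,
\end{equation}
where $K_N$ acts on the $y$-marginal of $\sigma$.

\textbf{Step 3: The Clock Is Undisturbed.} Let $C_0=(\tau_*+3)/\lambda$. Choose $C_1$, independent of $p$, so that for all $S\ge0$ the function $B_S(q)=e^{C_0+4\Lambda+4}(1+2S)e^{-\gamma Sq}$ satisfies
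\begin{equation}\label{eq:C1}
\max_{0\le q\le1}q^3B_S(q)\le\frac{C_1}{(1+S)^2},\qquad\int_0^1q^2B_S(q)\,\dd q\le\frac{C_1}{(1+S)^2}.
\end{equation}
Then choose $p$ so that $C_1(1+2\Lambda)/(p-2)\le\epsilon^2/3$.

Consider a $(\Lambda,\zeta)$-run of $K$ and put $Q_t=\E_{\mu_t}q^p$. We prove by induction on $t$ that
\begin{enumerate}
\item[(a)] the $q$-marginal of $\mu_t$ has density at most $B_{S_t}$;
\item[(b)] the $y$-marginals of $\mu_1,\dots,\mu_t$ form a fine run with steps $\alpha_s=\lambda\eta_s$.
\end{enumerate}
By \eqref{eq:C1}, statement (a) implies
\begin{equation}\label{eq:Q}
Q_t\le\frac{C_1}{(p-2)(1+S_t)^2}.
\end{equation}

Assume (a) and (b) for all indices below $t$. By \eqref{eq:sum} and \eqref{eq:Q}, $\sum_{s<t}\eta_sQ_s\le1$. Also $|K\sigma_t|\le2\Lambda$ and $|e_t|\le1$. By \eqref{eq:split}, the exponent in \eqref{eq:run} is therefore within $2\Lambda+2$ of a function of $y$ plus
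\[
V_t(\vartheta,q)=q^p\sum_{s<t}\eta_s\E_{\mu_s}g(\vartheta,m)-6\gamma S_tq .
\]
The sum here is at least $-S_t$. By \eqref{eq:noregret} for the index $t-1$, it is at most $5\gamma S_t+C_0$. Hence
\[
-2S_tq\le V_t(\vartheta,q)\le C_0-\gamma S_tq .
\]
Since $Z(2S_t)\ge1/(1+2S_t)$, statement (a) follows for $t$.

Now apply \eqref{eq:split} to $\sigma_t$ as well. The exponent in \eqref{eq:run} equals $\sum_{s<t}\alpha_sK_N\mu_s(y)$, plus a function of $(\vartheta,q)$, plus a remainder of absolute value at most
\[
\zeta+2\lambda N\Lambda+\Big(\sum_{s<t}\eta_sQ_s+\Lambda Q_t\Big)\le\frac{\epsilon^2}3+\frac{\epsilon^2}3+\frac{\epsilon^2}3 .
\]
Integrating out $(\vartheta,q)$ proves (b) for $t$, since $\alpha_t\le\lambda\Lambda\le\epsilon^2$.

\textbf{Step 4: The Deviation.} Let $w_T$ have $q=1$, $\vartheta=\psi_T\bmod2\pi$, and any $y$. By \eqref{eq:split}, \eqref{eq:read} and \eqref{eq:Q},
\[
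K\mu_t(w_T)\ge\Gamma(\psi_t-\psi_T)-2\gamma-2\lambda N-6\gamma-Q_t\ge\Gamma(\psi_t-\psi_T)-10\gamma .
\]
For $t=T$ we have $\Gamma(0)=G(1)$. If $\lambda S_T\ge\tau_*$ and $\gamma S_T\le S_t\le S_T$, then \eqref{eq:clock} and \eqref{eq:Gamma} give
\[
\Gamma(\psi_t-\psi_T)\ge\Gamma\big(\epsilon\log(S_t/S_T)\big)-\gamma=G(S_t/S_T)-\gamma .
\]
Next, $|K(w,w')|$ is at most a constant times $q+q'+\sum_k(r_k+r_k')$. So item 2 follows from Lemma~\ref{lem:sim}.4, statement (a) and \eqref{eq:C1}.

Finally, divide $K$ by $1+7\gamma$. A $(\Lambda,\zeta)$-run of the normalized game is a $(\Lambda,\zeta)$-run of $K$, with the steps and the $\sigma_t$ divided by $1+7\gamma$. The ratios $S_t/S_T$ are unchanged, and payoffs change by at most $7\gamma$. This proves the theorem with error $18\gamma$ and $S_*=2\tau_*/\lambda$.\qed

\subsection{Proof of Theorem~\ref{thm:main}, Items 2 and 3}\label{app:deduce}
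Let $\Lambda=\max(1,\bar\eta e^{6\bar\eta})$. For item 3, apply Theorem~\ref{thm:real} with $\gamma\le\delta/2$ and an admissible $G$ with $G(1)=1$, such as a negative bump followed by a narrower positive one.

For item 2, use Lemma~\ref{lem:dual} to choose an admissible $G$ with $\int G\,\dd P\ge\Delta(P)-\delta/4$. Choose $\gamma$ with $\gamma+2P((0,2\gamma])\le\delta/4$, and take the game of Theorem~\ref{thm:real}. The run with horizon $T$ has $S_t/S_T=(t-1)/(T-1)$, and $S_T\ge S_*$ for large $T$. For the indices with $S_t<\gamma S_T$ we use $K\mu_t\ge-1\ge G-2$. This gives
\[
\tfrac12\Gap(\mu_T^a,\mu_T^a)\ge\sum_ta_T(t)K\mu_t(w_T)\ge\sum_ta_T(t)\,G\Big(\frac{t-1}{T-1}\Big)-\gamma-2\!\!\sum_{t:\,S_t<\gamma S_T}\!\!a_T(t).
\]
The lower limit of the right side is at least $\int G\,\dd P-\gamma-2P((0,2\gamma])\ge\Delta(P)-\delta/2$.\qed

\section{Proof of Theorem~\ref{thm:finite}, Item 2}\label{app:finite}
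Appendix~\ref{app:deduce} uses only item 1 of Theorem~\ref{thm:real}, and only for $(\Lambda,0)$-runs. It is therefore enough to obtain that statement, with $4\gamma$ in place of $\gamma<\frac14$, in a smooth game with $D_0<\infty$. We add a small region of strategies that tie against the original ones, and show that the learner never moves much mass into it.

\textbf{Step 1: The Game.} Take $K$ on $\Zc$ and the constants $\zeta,S_*,C_*$ from Theorem~\ref{thm:real}. Let $0<\beta\le\frac18$ and $\mathcal I=[\beta+\beta^2,\beta+2\beta^2]$. Choose smooth functions $\chi,\phi:[0,1]\to[0,1]$ as follows: $\chi$ is $0$ to the left of $\mathcal I$ and $1$ to its right, while $\phi$ is $1$ on $\mathcal I$ and $0$ outside $(\beta,\beta+3\beta^2)$. On $[0,1]\times\Zc$ define the symmetric game
\[
\hat K\big((c,w),(c',w')\big)=(1-\gamma)\chi(c)\chi(c')K(w,w')+\gamma\big(\phi(c')-\phi(c)\big).
\]
The uniform distribution $\mu^*$ on $\{c\le\beta\}$ has $\hat K\mu^*=-\gamma\phi\le0$. So $(\mu^*,\mu^*)$ is an NE with $D_0=2\log(1/\beta)$.

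\textbf{Step 2: Reduction to a Run of $K$.} Let $(\hat\mu_t)$ be a $(\Lambda,0)$-run of $\hat K$. For a measure $\sigma$, write $\chi\sigma$ for the $w$-marginal of $\chi(c)\,\dd\sigma$ and $|\sigma|$ for the total mass. The density of $\hat\mu_t$ is proportional to
\[
\exp\big(\chi(c)W_t(w)-\gamma(S_t+|\sigma_t|)\phi(c)\big),\qquad W_t=(1-\gamma)K\Big(\sum_{s<t}\eta_s\chi\hat\mu_s+\chi\sigma_t\Big).
\]
Let $\dd\mu_t\propto e^{W_t}\dd w$, and let $I_t$ be the average of $e^{W_t}$ over $\Zc$. Let $b_t$ and $A_t$ be the $\hat\mu_t$-probabilities that $c$ lies in $\mathcal I$ and to the right of $\mathcal I$, respectively.

By Jensen's inequality, the average of $e^{\chi(c)W_t}$ over $\Zc$ is at most $\max(1,I_t)$ for each $c$. The regions $c\le\beta$ and $c\ge\beta+3\beta^2$ contribute at least $\beta+I_t/2$ to the normalizing constant. Hence
\begin{equation}\label{eq:masses}
b_t\le\beta e^{-\gamma S_t},\qquad1-A_t\le\frac{4\beta}{\min(1,I_t)} .
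\end{equation}
In particular $\sum_s\eta_sb_s\le\beta e^{\gamma\Lambda}/\gamma$.

The measure $\chi\hat\mu_t$ is $A_t\mu_t$ plus a nonnegative measure of mass at most $b_t$. Similarly, $\chi\sigma_t$ is a measure bounded by $\Lambda\mu_t$ plus one of mass at most $\Lambda b_t$. Thus $(\mu_t)$ has the form \eqref{eq:run} for $K$, with steps $\eta_t'=(1-\gamma)A_t\eta_t$ and errors at most $\sum_s\eta_sb_s+\Lambda b_t$. For small $\beta$ it is a $(\Lambda,\zeta)$-run.

\textbf{Step 3: The Added Region Stays Light.} We bound $I_t$ from below, independently of $\beta$, $t$ and the run. Let $v_t=(1-\gamma)K(\chi\sigma_t)$, so that $|v_t|\le\Lambda$. Let $\tilde I_t$ be the average of $e^{W_t-v_t}$ over $\Zc$, and let $\dd\tilde\mu_t\propto e^{-v_t}\dd\mu_t$. Then $\tilde I_1=1$, and Jensen's inequality gives
\[
\log(\tilde I_{t+1}/\tilde I_t)\ge\eta_t'\ip{\tilde\mu_t}{K\mu_t}-\eta_tb_t .
\]
Put $k_t(w)=\int|K(w,\cdot)|\,\dd\mu_t\le1$. Then $|K\mu_t|\le k_t$ and $|v_t|\le\Lambda(k_t+b_t)$. Antisymmetry gives $\ip{\mu_t}{K\mu_t}=0$, so
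\[
|\ip{\tilde\mu_t}{K\mu_t}|=\frac{\big|\E_{\mu_t}[(e^{-v_t}-1)K\mu_t]\big|}{\E_{\mu_t}e^{-v_t}}\le\Lambda e^{2\Lambda}\Big(\iint K^2\,\dd\mu_t\,\dd\mu_t+b_t\Big).
\]
By Theorem~\ref{thm:real}.2 and \eqref{eq:sum}, $\sum_t\eta_t'\iint K^2\,\dd\mu_t\,\dd\mu_t\le C_*(1+\Lambda)$. Therefore $\tilde I_t$, and with it $I_t\ge e^{-\Lambda}\tilde I_t$, is at least a positive constant depending only on $\gamma$, $\Lambda$ and $C_*$. By \eqref{eq:masses}, $A_t\to1$ as $\beta\to0$, uniformly in $t$ and in the run.

\textbf{Step 4: The Deviation.} Take $w_T$ from Theorem~\ref{thm:real} for the run $(\mu_t)$. Since $b_t\le1-A_t$,
\[
\hat K\hat\mu_t(1,w_T)\ge K\mu_t(w_T)-\gamma-2(1-A_t).
\]
Let $S_t'=\sum_{s<t}\eta_s'$. For small $\beta$ we have $2(1-A_t)\le\gamma$ and $S_t/2\le S_t'\le S_t$. By uniform continuity of $G$, we also have $|G(S_t'/S_T')-G(S_t/S_T)|\le\gamma$ for all $t\le T$ with $T\ge2$. So item 1 of Theorem~\ref{thm:real} holds for $\hat K$, with $4\gamma$ and $2S_*$ in place of $\gamma$ and $S_*$.\qed

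\end{document}
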